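# A Dichotomy for Non-convex Global Minimization and the Optimality of the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TREX shows that a non-convex regression estimator can sometimes be computed by solving a short list of convex problems and keeping the best solution. This paper determines how far that idea reaches in penalized least squares. We allow any penalty that is nondecreasing in the magnitudes of the coefficients, with no assumption of separability, concavity or continuity. Under a standard hypothesis on the hardness of 3SAT, we prove that (i) a permutation-invariant penalty can be globally minimized to every fixed accuracy in polynomial time if and only if it is asymptotically Schur-convex, and then a single list of convex problems, independent of the penalty, suffices; (ii) on Gaussian designs, the near-minimizers of such a penalty never improve on the exact worst-case error of the lasso; and (iii) no tractable penalty, permutation-invariant or not, is stable beyond the Donoho–Tanner phase transition. That transition is therefore a limit on polynomial-time global minimization of such objectives, and not only on convex relaxation.

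## 1 Introduction

The lasso (Tibshirani, 1996) and most of its competitors estimate a regression vector from a design $X\in\mathbb R^{n\times p}$ and a response $Y\in\mathbb R^n$ by minimizing
$$
Q(\beta)=\frac1p\|Y-X\beta\|_2^2+P(\beta). \tag{1}
$$
Non-convex penalties $P$ can be statistically better than the $\ell_1$-norm, but their global minimizers are usually out of reach. Bien et al. (2018) found an exception in a closely related setting. They showed that the non-convex TREX objective of Lederer and Müller (2015) is a pointwise minimum of $2p$ convex functions, so that it can be globally minimized in polynomial time.

Their result raises two questions. Which other non-convex estimators can be computed, by this device or by any other? And is one of them better than the lasso?

Earlier work on the first question gives sufficient conditions for hardness. It covers best subset selection (Natarajan, 1995) and particular separable penalties (Huo and Chen, 2010; Ge et al., 2011; Chen et al., 2014). Chen et al. (2017) treat all nondecreasing separable penalties that are concave and nonlinear near zero. Non-separable penalties have been studied one at a time, for example $\ell_1/\ell_2$ (Tao et al., 2024) and $\ell_1-\ell_2$ (Ouyang and Yates, 2024). All of these reductions use the explicit form of the penalty.

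On the second question, Celentano and Montanari (2022) prove precise lower bounds for symmetric *convex* penalties on Gaussian designs. Zhang et al. (2014) prove lower bounds for polynomial-time sparse estimators on specially constructed, ill-conditioned designs. Neither result excludes a non-convex penalty that can always be minimized and that beats the lasso on Gaussian designs.

We answer both questions for objectives of the form (1). In Section 2, we characterize the tractable symmetric penalties and show that taking the best of a few convex problems handles all of them. Section 3 gives the hardness theorem behind this characterization, whose reduction uses no formula for the penalty. In Section 4, we deduce that the lasso is minimax among tractable symmetric penalties, and that no tractable penalty crosses the phase transition of Donoho and Tanner (2009).

## 2 Main Proposal

### 2.1 Tractable Penalties

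For vectors of any length, write $\langle x,y\rangle=p^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. Subscripted norms are unnormalized, and $\|X\|$ is the operator norm. The vector $|x|$ lists the magnitudes of $x$, with order statistics $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$. The map $\operatorname{clip}_b$ projects each coordinate onto $[-b,b]$.

A *penalty* is a function $P:\mathbb R^p\to[0,\infty]$, one for each $p$, such that
$$
P(0)=0,\qquad P(v)\le P(u)\quad\text{whenever } |v|\le|u| \text{ coordinatewise}.
$$
The value $\infty$ allows constraints. The penalty is *symmetric* if it is invariant under permutations.

**Definition 2.1.** A penalty is *tractable* if, for all $B\ge1$ and $\epsilon>0$, some polynomial-time algorithm does the following. For all large $p$ and all rational data with $\|X\|,\|Y\|\le B$, it returns $\hat\beta$ with
$$
Q(\hat\beta)\le\inf_{\|u\|_\infty\le B}Q(u)+\epsilon. \tag{2}
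$$
The algorithm may be randomized, with success probability at least $2/3$.

This asks for much less than exact global minimization, which makes our negative results stronger. They rely on the following hypothesis.

**(H)** No randomized polynomial-time algorithm decides, for infinitely many $\ell$, all 3SAT formulas with $\ell$ clauses.

This is the almost-everywhere form of $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We need this form because a penalty may be hard only in rare dimensions.

### 2.2 Reduction to a Bounded Number of Convex Problems

Let $C(u)$ be the convex hull of the signed permutations of $u$. It is classical (Marshall et al., 2011) that
$$
C(u)=\Big\{v:\ \sum_{i\le j}|v|_{(i)}\le\sum_{i\le j}|u|_{(i)}\ \text{ for all } j\Big\}. \tag{3}
$$
Least squares over $C(u)$ is thus a convex quadratic program of polynomial size.

**Definition 2.2.** A symmetric penalty is *asymptotically Schur-convex* if the following holds for all $B\ge1$ and $\epsilon>0$ and all large $p$. Whenever $\|u\|_\infty\le B$, $P(u)\le B$ and $v\in C(u)$, there is $w$ with
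$$
\|w-v\|\le\epsilon,\qquad P(w)\le P(u)+\epsilon.
$$

Any penalty that is a nondecreasing function of symmetric convex penalties qualifies, with $w=v$. This gives many non-convex examples, such as $\log(1+\|\beta\|_1/p)$ and $\|\beta\|_\infty\|\beta\|_1/p$.

Best subset selection and the trimmed lasso with $\rho p$ free coefficients, $0<\rho<1$, do not qualify: let $u$ be the indicator of those coefficients and let $v$ be its constant average. Neither do the $\ell_0$, bridge, SCAD and MCP penalties with fixed parameters: let $u$ take equally often two values at which midpoint convexity fails, and average again.

**Algorithm 1.** Fix integers $B$ and $K$.

1. Split $\{1,\dots,p\}$ into $K$ consecutive blocks whose sizes differ by at most one. List the nonincreasing vectors $a$ that are constant on blocks and have entries in $\{0,B/K,\dots,B\}$. There are at most $4^K$ of them.
2. For each $a$, find $v_a\in C(a)$ minimizing $\|Y-Xv\|$ to within $1/K$.
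3. Form $\tilde v_a$ by keeping the signs of $v_a$ and replacing its $j$th largest magnitude by $(|v_a|_{(j+\lceil p/K\rceil)}-1/K)_+$. Order statistics beyond $p$ are zero.
4. Return the $\tilde v_a$ with the smallest value of $Q$.

**Theorem 2.1.** *Assume (H). Let $P$ be a symmetric penalty that can be evaluated to any fixed accuracy in polynomial time. The following are equivalent.*

*(a) $P$ is tractable.*

*(b) $P$ is asymptotically Schur-convex.*

*(c) For all $B$ and $\epsilon$, there is $K$ such that Algorithm 1 satisfies (2) for all large $p$ and all data with $\|X\|,\|Y\|\le B$.*

Only (a)$\Rightarrow$(b) uses (H), and only (c)$\Rightarrow$(a) uses the ability to evaluate $P$. The penalty enters Algorithm 1 in the last step alone. A tractable symmetric penalty can therefore be treated as a rule for choosing among a fixed list of convex fits. A similar enumeration of sorted profiles is used for symmetric norms by Chakrabarty and Swamy (2019).

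*Proof that (b)$\Rightarrow$(c)$\Rightarrow$(a).* The second implication is immediate. For the first, fix $u$ with $\|u\|_\infty\le B$. We may assume $P(u)\le B^2$, since otherwise $Q(0)\le Q(u)$.

Let $a$ be the largest listed vector below the decreasing rearrangement of $|u|$. The oscillations of that rearrangement within blocks sum to at most $B$, so its distance from $a$ is at most $B/K+B\sqrt{2/K}$. Hence $C(a)\subseteq C(u)$ contains a point within $3B/\sqrt K$ of $u$, and
$$
\|Y-Xv_a\|\le\|Y-Xu\|+3B^2/\sqrt K+1/K.
$$

By (b), for large $p$ there is $w$ with $\|w-v_a\|\le K^{-3/2}$ and $P(w)\le P(u)+K^{-3/2}$. At most $p/K$ coordinates of $w-v_a$ exceed $1/K$ in magnitude. Therefore $|\tilde v_a|_{(j)}\le|w|_{(j)}$ for all $j$, and $P(\tilde v_a)\le P(w)$.

Finally, telescoping gives $\|\tilde v_a-v_a\|\le1/K+B\sqrt{2/K}$. Thus $Q(\tilde v_a)\le Q(u)+O(B^4/\sqrt K)$. ∎

## 3 Hardness of the Remaining Penalties

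The converse follows from a result that does not require symmetry. For a rational $\mu>0$, define the Moreau envelope of $P$ and its symmetrization,
$$
F(x)=\inf_w\{P(w)+\mu^2\|w-x\|^2\},\qquad \bar F(x)=\mathbb E\,F(\pi x),
$$
where $\pi$ is a uniformly random signed permutation.

**Theorem 3.1.** *Assume (H), and let $P$ be any tractable penalty. Then, for every fixed $\mu$ and $B$,*
$$
\sup\{\bar F(v)-\bar F(u):\ \|u\|_\infty\le B,\ v\in C(u)\}\longrightarrow0\qquad(p\to\infty).
$$

To obtain (a)$\Rightarrow$(b) in Theorem 2.1, take $u,v$ as in Definition 2.2 and choose $\mu^2\epsilon^2\ge B+\epsilon$. Symmetry gives $\bar F=F$, so $F(v)\le P(u)+\epsilon/2$ for large $p$. Some $w$ then satisfies $P(w)+\mu^2\|w-v\|^2\le P(u)+\epsilon$, and this $w$ meets both requirements.

Appendix A contains the proof of Theorem 3.1. The idea is as follows. If the conclusion fails, then replacing many pairs $(c+z_i,c-z_i)$ by $(c,c)$ raises $\bar F$. The penalty thus favors nonzero $z_i$ but is indifferent to their signs, which can serve as Boolean variables. Pairs of coordinates with a fixed sum already appear in Ge et al. (2011).

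The difficulty is that nothing is known about the magnitudes favored by an arbitrary penalty. We therefore encode the same formula in many blocks and give the blocks slowly increasing ridge weights. Every near-minimizer must then have nearly sorted magnitudes. Its magnitudes are consequently nearly constant on some block, and the signs on that block nearly solve the formula.

For symmetric penalties and deterministic algorithms, the reduction is deterministic. If Definition 2.2 fails for some fixed $B,\epsilon$ and all large $p$, then $\mathrm P\ne\mathrm{NP}$ suffices to exclude such algorithms.

## 4 Statistical Performance

### 4.1 Background on the Lasso Phase Transition

Let $Y=X\beta^*+\sigma\xi$, where $\sigma>0$, the entries of $X$ are independent $N(0,1/n)$, and $\xi\sim N(0,I_n)$ is independent of $X$. Suppose $n/p\to\delta\in(0,\infty)$, and fix $\rho\in(0,1)$. A *sparse signal* is a deterministic sequence $\beta^*$ with at most $\rho p$ nonzero entries and $\sup_p\|\beta^*\|_\infty<\infty$.

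With $Z$ standard normal, put
$$
D=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|Z|-t)_+^2\big\},
\qquad
R^*=\begin{cases}\dfrac{\sigma^2D}{1-D/\delta},&\delta>D,\\[2mm] \infty,&\delta\le D.\end{cases}
$$
The curve $\delta=D$ is the Donoho–Tanner transition. Donoho et al. (2011) identified $R^*$ as the worst-case limit of $\|\hat\beta-\beta^*\|^2$ for the optimally tuned lasso. The underlying risk formula was proved by Bayati and Montanari (2012).

### 4.2 Optimality among Tractable Penalties

Call $\beta$ an *$\epsilon$-minimizer* if $Q(\beta)\le\inf Q+\epsilon$. We judge a penalty by its worst $\epsilon$-minimizer. Some such convention is needed, since otherwise the zero penalty could be credited with any interpolating estimator. "With high probability" means with probability tending to one.

**Theorem 4.1.** *Assume (H), and let $0<R<R^*$. There are a sparse signal $\beta^*$ and $\epsilon_0>0$ such that, for each tractable symmetric penalty and each $\epsilon\in(0,\epsilon_0)$, the following hold with high probability.*

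*(i) Every $\epsilon$-minimizer satisfies $\|\beta-\beta^*\|^2>R$ or $\|Y-X\beta\|^2\le2\epsilon$.*

*(ii) Some $\epsilon$-minimizer satisfies $\|\beta-\beta^*\|^2>R$.*

By (ii), the lasso is asymptotically minimax among tractable symmetric penalties, including the constant. The signal does not depend on the penalty, so the bound applies even to penalties designed with knowledge of its sorted entries. Part (i) covers exact minimizers, which can escape the bound only by nearly interpolating the noisy data. When $\delta>1$ and $\epsilon$ is small, that is impossible.

**Theorem 4.2.** *Assume (H), and let $\delta<D$. For every tractable penalty, symmetric or not, and all $R,\epsilon>0$, there is a sparse signal $\beta^*$ such that, with high probability, some $\epsilon$-minimizer satisfies $\|\beta-\beta^*\|^2>R$.*

Equivalently, bounded worst-case error at a single point beyond the Donoho–Tanner curve proves that a penalty is intractable. The two theorems are proved in Appendices B and C.

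## 5 Discussion

For symmetric penalties, taking the best of several convex problems is a complete method: when it fails, so does every polynomial-time algorithm. The penalties that it solves cannot improve on the worst-case error of the lasso.

These results have limits. The classification ignores vanishing terms in (1). For example, $(\|\beta\|_1-\|\beta\|_2)/p$ is tractable in our sense, although exact $\ell_1-\ell_2$ minimization is NP-hard. Monotonicity cannot simply be dropped, since least squares on a sphere is solvable by eigenvalue methods and is not Schur-convex.

We also do not cover data-dependent penalties or non-quadratic losses, such as that of the TREX itself. Nor do we restrict algorithms that only need to work on random designs; message passing with non-convex shrinkage can move the phase transition slightly (Donoho et al., 2013). Whether the exact constant in Theorem 4.1 holds without symmetry remains open.

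# Appendix

## A Proof of Theorem 3.1

**Lemma A.1.** *The envelope has the following properties.*

*(i) The infimum defining $F(x)$ may be restricted to $|w|\le|x|$. Both $F$ and $\bar F$ are nondecreasing in $|x|$.*

*(ii) $|F(x)-F(y)|\le\mu^2(\|x\|+\|y\|)\|x-y\|$, and likewise for $\bar F$.*

*(iii) If $\|x\|_\infty\le b$, then $\mathbb P(|F(\pi x)-\bar F(x)|>t)\le4e^{-ct^2p}$, with $c=c(\mu,b)>0$.*

*Proof.* For (i), projecting $w_j$ onto the interval between $0$ and $x_j$ increases neither term of the objective. If $|x|\le|y|$ and $w$ is a candidate for $y$, then $(w_jx_j/y_j)_j$, with zeros where $y_j=0$, is at least as good a candidate for $x$.

For (ii), $\sqrt F$ is an infimum of $\mu$-Lipschitz functions, and $\sqrt{F(x)}\le\mu\|x\|$.

For (iii), part (i) shows that changing one coordinate within $[-b,b]$ changes $F$ by at most $4\mu^2b^2/p$. Apply the bounded differences inequality to the signs, and its version for random permutations (Maurey, 1979) to the permutation. ∎

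A *move* selects disjoint pairs of coordinates that all have the same midpoint, and replaces both entries of each pair by that midpoint.

**Lemma A.2.** *For all $B,t>0$, there are an integer $J$ and a finite set $V\subset[-B,B]$ of rationals with the following property. For large $p$, if $\|u\|_\infty\le B$ and $v\in C(u)$, then at most $J$ moves within $V^p$ lead from a vector within $t$ of a signed permutation of $u$ to a vector within $t$ of $v$.*

*Proof.* Write $v=\mathbb E[\tau u]$ for a random signed permutation $\tau$. Fix a small rational $h>0$ and round $u$ toward zero to the grid $h\mathbb Z$. This changes $u$ and $v$ by at most $h$. Partition the indices into $O(B/h)$ classes on each of which $v$ varies by at most $h$. Set aside one index from each class of odd size; these indices contribute $o(1)$ to all distances.

Draw a vector $x$ with independent coordinates, where $x_j$ has the law of $(\tau u)_j$. The expected number of entries of each magnitude is the same as in $u$, and the expected sum over each class is the same as in $v$. These boundedly many statistics have variance $O(p)$, so some realization has all of them within $O(\sqrt p)$ of their means. This realization is within $o(1)$ of a signed permutation of $u$. Its vector of class averages is within $h+o(1)$ of $v$.

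Now average the pairs of a perfect matching within a class. If $y$ denotes the centered entries of the class, their sum of squares becomes
$$
\frac12\sum_iy_i^2+\sum_{\text{pairs }\{i,j\}}y_iy_j.
$$
The second term has nonpositive mean under a uniform matching, so some matching halves the sum of squares. After $r$ such rounds, the vector is within $2^{-r/2}B$ of its class averages. All entries lie in $V=2^{-r}h\mathbb Z\cap[-B,B]$, and each round consists of at most $|V|$ moves. Take $h$ small and $r$ large. ∎

**Lemma A.3.** *There are constants $\kappa\in(0,1)$ and $C_0\in\mathbb N$ and a polynomial-time map from 3SAT formulas with $\ell\ge2$ clauses to systems of at most $\ell^{C_0}$ equations*
$$
\pm t_i\pm t_j\pm t_k\pm t_l=0
$$
*with the following property. If the formula is satisfiable, the system has a solution with entries $\pm1$. Otherwise, every such sign vector violates at least a fraction $\kappa$ of the equations.*

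*Proof.* The PCP theorem (Arora et al., 1998) reduces 3SAT in polynomial time to formulas that are either satisfiable or have a fixed fraction of clauses violated by every assignment. We then use the one-in-three encoding that goes back to Schaefer (1978).

Represent truth by $+1$ and add a global variable $t_0$. Replace each clause with literals $L_1,L_2,L_3$ by
$$
t_0-L_1+d_1+d_2=0,\qquad t_0+L_2+d_2+d_3=0,\qquad t_0-L_3+d_3+d_4=0,
$$
with four new variables $d_i$. Negating all variables if necessary, assume $t_0=1$. Each equation then says that exactly one of its other three terms is $+1$. The three equations can be solved in the $d_i$ exactly when some $L_i=1$. ∎

**Proof of Theorem 3.1.** Take $B$ to be an integer. Suppose that the supremum stays above a positive constant along an infinite set $\mathcal P$ of dimensions. We construct an algorithm that contradicts (H).

Given a formula with $\ell$ clauses, the algorithm tries every $p$ with $(\ell-1)^{3C_0}<p\le\ell^{3C_0}$. It generates sign vectors for the system of Lemma A.3, and accepts if one violates less than a fraction $\kappa$ of the equations. It never accepts an unsatisfiable formula. It therefore suffices to show that it accepts a satisfiable formula with probability at least $1/2$ when it tries a large $p\in\mathcal P$.

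*Step 1: the regression instance.* Repeat each equation $\lceil\log p\rceil$ times, and let $s\le\sqrt p$ be the total number of terms in the resulting system. Let $L\subset\mathbb R^s$ consist of the vectors of terms $\pm t_i$ as $t$ ranges over the real solutions. Then $L$ is a rational subspace with $\dim L\le s/\log p$.

By Lemmas A.1(ii) and A.2, there are a fixed set $V$ and a constant $\eta>0$ such that some move within $V^p$ raises $\bar F$ by at least $2\eta$. Let $x$ be the result of this move and $N$ its number of pairs. Treating fewer than $s$ pairs as already averaged changes the increase by $o(1)$. We may thus assume that $N=ms$ for an integer $m$, and that the increase is at least $\eta$.

By the symmetry of $\bar F$, we may place the pairs first and sort the other coordinates. There are only polynomially many such choices of $(x,N)$, and the algorithm tries them all. For $z\in\mathbb R^N$, put
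$$
x(z)=x+(z_1,-z_1,\dots,z_N,-z_N,0,\dots,0).
$$
For the correct choice, some $z^0\in[-B,B]^N$ satisfies
$$
\bar F(x(z^0))\le\bar F(x)-\eta. \tag{4}
$$
Since the pairs share a midpoint, $\bar F(x(z))$ is invariant under signed permutations of $z$.

Set $\nu=\eta/(9\mu^2B)$, and choose rational constants $\omega,\theta,\zeta\in(0,1)$ with
$$
2\omega^2B^2\le\frac\eta4,\qquad \theta B^2\le\frac{\kappa\nu^2}{40},\qquad \zeta\le\frac\eta4,\qquad \frac{3\zeta}{\omega^2\theta}\le\frac{\kappa\nu^2}{40}. \tag{5}
$$
Split $z$ into $m$ blocks of length $s$, and let $\Omega$ multiply block $k$ by $\omega(1+k/m)$. Define
$$
G(z)=\bar F(x(z))+\|\Omega z\|^2,\qquad G^*=\min_{z\in[-B,B]^N}G(z).
$$

Draw a uniform signed permutation $\pi$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{p+N}$ onto the complement of
$$
\{(\mu\pi(x(z)-x),\,\Omega z):z\in L^m\}.
$$
Define the data by $X\beta=\mu\Pi(\beta,0)$ and $Y=\mu\Pi(\pi x,0)$. They are rational and computable in polynomial time, with $\|X\|\le\mu$ and $\|Y\|\le\mu B$. By construction,
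$$
\|Y-X\beta\|^2=\min_{z\in L^m}\big\{\mu^2\|\beta-\pi x(z)\|^2+\|\Omega z\|^2\big\}. \tag{6}
$$

Run the algorithm of Definition 2.1 with bound $(2+\mu)B$ and accuracy $\zeta/2$. Compute the minimizer $\hat z$ in (6) at its output $\hat\beta$. Each block of $\hat z$ determines a real solution $t$. The candidates are the sign vectors of these $m$ solutions, with zeros treated as positive.

*Step 2: the output nearly minimizes $G$.* Suppose the call succeeds. By (2), (6) and Lemma A.1(i),
$$
F(\pi x(\hat z))+\|\Omega\hat z\|^2\le Q(\hat\beta)\le F(\pi x(z))+\|\Omega z\|^2+\zeta/2 \tag{7}
$$
for every $z\in L^m\cap[-B,B]^N$. Taking $z=0$ gives $\|\hat z\|\le M:=B+(\mu B+1)/\omega$.

Because $\dim L^m\le p/\log p$, the set
$$
\{\operatorname{clip}_B z:z\in L^m,\ \|z\|\le M\}
$$
has a net of size $e^{o(p)}$ at each fixed radius. By Lemma A.1(ii) and (iii), $F(\pi x(z))-\bar F(x(z))$ tends to zero in probability, uniformly on this set.

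By rearrangement, $G$ has a nonnegative, nonincreasing minimizer on the cube. Replace each of its blocks by the smallest entry of that block. This changes the vector by at most $B\sqrt{s/p}$. Then multiply each block coordinatewise by the terms of a satisfying sign vector. The result lies in $L^m\cap[-B,B]^N$ and has $G\le G^*+o(1)$.

Let $z'=\operatorname{clip}_B\hat z$. The common midpoint has magnitude at most $B$, so $|x(z')|\le|x(\hat z)|$. Monotonicity and (7) now give, with probability at least $2/3-o(1)$,
$$
G(z')+\omega^2(\|\hat z\|^2-\|z'\|^2)\le G^*+\zeta. \tag{8}
$$
In particular, $\|\hat z\|^2-\|z'\|^2\le\zeta/\omega^2$. Since $\|\Omega z^0\|^2\le2\omega^2B^2$, combining (4), (5) and (8) gives $\bar F(x(z'))\le\bar F(x)-\eta/2$. By Lemma A.1(ii),
$$
\|z'\|\ge\nu. \tag{9}
$$

*Step 3: some block has nearly constant magnitudes.* Choose one position uniformly in each block, independently across blocks. Let $U_k$ and $\hat U_k$ be the squared entries of $z'$ and $\hat z$ at the position chosen in block $k$. Put $d=\lceil\theta m\rceil$, so that $sd/p\le\theta$ for large $p$.

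The pairs of blocks $(k,k+d)$ split into two families, each consisting of disjoint pairs. Within one family, match the positions of paired blocks by a cyclic shift. Exchange two matched entries of $z'$ whenever the later one has larger magnitude.

These exchanges preserve $\bar F(x(z'))$. The squared weights of paired blocks differ by at least $2\omega^2\theta$, while (8) says that $G$ can fall by at most $\zeta$. Averaging over the shifts and adding the two families yields
$$
\frac sp\sum_{k\le m-d}\mathbb E(U_{k+d}-U_k)_+\le\frac{\zeta}{\omega^2\theta}.
$$

Put $b_k=\mathbb EU_{k+d}$. Jensen's inequality gives
$$
\mathbb E|U_k-b_k|\le\mathbb E|U_k-U_{k+d}|=\mathbb EU_k-\mathbb EU_{k+d}+2\,\mathbb E(U_{k+d}-U_k)_+.
$$
The differences of means telescope to at most $dB^2$. Adding the clipping error and using (5),
$$
\frac sp\sum_{k\le m-d}\mathbb E|\hat U_k-b_k|\le\theta B^2+\frac{3\zeta}{\omega^2\theta}\le\frac{\kappa\nu^2}{20}.
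$$
On the other hand, (9) gives
$$
\frac sp\sum_{k\le m-d}b_k\ge\nu^2-\theta B^2\ge\frac{\nu^2}2.
$$
Some block $k$ therefore has $\mathbb E|\hat U_k-b_k|<\kappa b_k/8$.

*Step 4: decoding.* By Markov's inequality, less than a fraction $\kappa/4$ of the squared entries in this block lie outside $(b_k/2,3b_k/2)$. Less than a fraction $\kappa$ of the equations contain such an entry. In every other equation, four numbers sum to zero and their magnitudes are within a factor $\sqrt3$ of one another. Exactly two are positive, so their signs satisfy the equation. The algorithm accepts, contradicting (H). ∎

## B Proof of Theorem 4.1

Let $g\sim N(0,I_p)$, and define
$$
\psi(\beta)=\sqrt{\sigma^2\delta+\|\beta-\beta^*\|^2}-\frac{\langle g,\beta-\beta^*\rangle}{\sqrt\delta},\qquad \Psi(S)=\mathbb E\min_S\psi.
$$
We use throughout that $\|X\|$, $\|\xi\|$ and $\|Y\|$ are bounded by constants with high probability.

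**Lemma B.1.** *Let $\sigma\ge0$ and $t>0$. Let $S$ be a nonempty, deterministic, compact subset of a ball of fixed radius around $\beta^*$. For large $p$, with probability at least $1-e^{-cp}$,*
$$
|\min_S\psi-\Psi(S)|\le t,\qquad \min_S\|Y-X\beta\|\ge\Psi(S)-t,
$$
*and, if $S$ is convex, $\min_S\|Y-X\beta\|\le\Psi(S)_++t$. The constant $c>0$ does not depend on $S$.*

*Proof.* The first bound is Gaussian concentration, since $\min_S\psi$ is $O(p^{-1/2})$-Lipschitz in $g$ for the Euclidean norm.

For the others, we use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). For a standard Gaussian matrix $\Gamma$, independent standard Gaussian vectors $g',g''$, and a compact set $W$, it states that
$$
\mathbb P\Big(\min_{w\in W}\|\Gamma w\|_2<y\Big)\le2\,\mathbb P\Big(\min_{w\in W}(\|w\|_2\|g'\|_2+w^\top g'')_+\le y\Big).
$$
If $W$ is convex, the same holds with both inequalities inside the probabilities reversed.

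Take $\Gamma=[\sqrt nX,\xi]$ and $w=(\beta^*-\beta,\sigma\sqrt n)$, and divide by $\sqrt{np}$. The left objective becomes $\|Y-X\beta\|$. Except with exponentially small probability, the right objective is uniformly within any fixed tolerance of $\psi(\beta)_+$. Now apply the first bound. ∎

Let $k=\lfloor\rho p\rfloor$. Define $a^*_j=1+j/k$ for $j\le k$ and $a^*_j=0$ otherwise. The next lemma shows that the usual descent direction of the $\ell_1$-norm (see Amelunxen et al., 2014) is nearly available inside the smaller set $C(a^*)$.

**Lemma B.2.** *For each $D'\in(0,D)$, there is $\gamma_0>0$ such that, with high probability, some $e\in C(a^*)$ satisfies*
$$
\|e-a^*\|\ge\gamma_0,\qquad\langle g,e-a^*\rangle\ge\sqrt{D'}\,\|e-a^*\|.
$$

*Proof.* The minimizer $t$ in the definition of $D$ satisfies $\rho t=(1-\rho)\mathbb E(|Z|-t)_+$. Put $d_j=g_j-t$ for $j\le k$, and $d_j=\operatorname{sign}(g_j)(|g_j|-t)_+$ for $j>k$. By the law of large numbers, both $\|d\|^2$ and $\langle g,d\rangle$ tend to $D$. It suffices to construct $e\in C(a^*)$ with $\|e-a^*-\gamma d\|/\gamma\to0$ in probability as first $p\to\infty$ and then $\gamma\to0$.

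Let $f:\mathbb R\to[1,2]$ fold the line by reflection at the two endpoints. If $U$ is uniform on $[1,2]$ and independent of $Z$, then $f(U+\gamma Z)$ is also uniform. Moreover,
$$
\mathbb E\big(f(U+\gamma Z)-U-\gamma Z\big)^2\le4\gamma^2\,\mathbb E\big[Z^2\mathbf 1\{U+\gamma Z\notin[1,2]\}\big]=O(\gamma^3).
$$
Matching order statistics with $(f(a_j^*+\gamma g_j))_{j\le k}$ therefore gives a permutation $a'$ of $(a^*_j)_{j\le k}$ within $O(\gamma^{3/2})+o_{\mathbb P}(1)$ of $(a^*_j+\gamma g_j)_{j\le k}$.

Set $e_j=\operatorname{clip}_{1/2}(\gamma d_j)$ for $j>k$. Set $e_j=a'_j-\gamma t'$ for $j\le k$, where $k\gamma t'=\sum_{j>k}|e_j|$. In the stated limit $t'\to t$, which gives the required approximation.

For small $\gamma$, the first $k$ entries of $e$ are at least $1/2$, so they are its largest in magnitude. They are bounded by the entries of $a'$, and $\|e\|_1=\|a^*\|_1$. Thus $e\in C(a^*)$ by (3). ∎

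Write $r(u)=\min_{v\in C(u)}\|Y-Xv\|$.

**Lemma B.3.** *For each $R\in(0,R^*)$, there are $A,b,c>0$ such that, for $\beta^*=Aa^*$,*
$$
r(\operatorname{clip}_b\beta)\le(\|Y-X\beta\|-c)_++o_{\mathbb P}(1)
$$
*uniformly over $\mathcal B=\{\beta:\|\beta-\beta^*\|^2\le R\}$.*

*Proof.* The condition $R<R^*$ is equivalent to $D_0:=\delta R/(\sigma^2\delta+R)<D$. Apply Lemma B.2 with $D'\in(D_0,D)$, and write $e=\sum_i\lambda_i\pi_ia^*$ as a convex combination of signed permutations. We work on the event that $e$ exists and $p^{-1}\sum_jg_j^4\le4$.

For $\beta\in\mathcal B$, put $\Delta=\sum_i\lambda_i\pi_i\beta-\beta$. Then $\beta+\Delta\in C(\beta)$, and $\Delta$ is within $2\sqrt R$ of $A(e-a^*)$. The gradient of the square-root term in $\psi$ has norm at most $\sqrt{D_0/\delta}<1$ at $\beta$. Hence
$$
\langle\nabla\psi(\beta),\Delta\rangle\le-A\gamma_0\frac{\sqrt{D'}-\sqrt{D_0}}{\sqrt\delta}+2\sqrt R\Big(1+\frac2{\sqrt\delta}\Big)\le-1
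$$
once $A$ is large. The Hessian of $\psi$ is bounded by $1/(\sigma\sqrt\delta)$, and $\|\Delta\|\le4A+2\sqrt R$. A small fixed step along $\Delta$ thus gives, for some constant $c>0$,
$$
\min_{C(\beta)}\psi\le\psi(\beta)-2c\qquad(\beta\in\mathcal B).
$$

If $b>2A$, clipping does not increase the distance to $\beta^*$. The vector $\beta-\operatorname{clip}_b\beta$ has norm at most $\sqrt R$ and at most $pR/(b-2A)^2$ nonzero entries. By Hölder's inequality, its inner product with $g$ tends to zero uniformly as $b\to\infty$. Fix $b$ so large that $\psi(\operatorname{clip}_b\beta)\le\psi(\beta)+c$. Applying the last display to $\operatorname{clip}_b\beta$ gives
$$
\min_{C(\operatorname{clip}_b\beta)}\psi\le\psi(\beta)-c\qquad(\beta\in\mathcal B). \tag{10}
$$

Now fix $t>0$. There are polynomially many nonincreasing vectors $u$ with entries in $t\mathbb Z\cap[0,b+t]$. For each of them, let
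$$
S(u)=\{\beta\in\mathcal B:\operatorname{clip}_b\beta\in C(u)\}.
$$
Whenever $S(u)$ is nonempty, (10) gives $\min_{C(u)}\psi\le\min_{S(u)}\psi-c$. By Lemma B.1 and a union bound, with high probability all such $u$ satisfy
$$
r(u)\le\Big(\min_{S(u)}\|Y-X\beta\|-c\Big)_++4t.
$$

Given $\beta\in\mathcal B$, obtain $u$ by sorting $|\operatorname{clip}_b\beta|$ and rounding up. Then $\beta\in S(u)$ and $r(\operatorname{clip}_b\beta)\le r(u)+t\|X\|$. Since $t$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** Apply Lemma B.3 with some $R'\in(R,R^*)$ in place of $R$, and set $\epsilon_0=\min(c^2,\sigma^2\delta)$.

Let $\beta\in\mathcal B$ be an $\epsilon$-minimizer, and put $u=\operatorname{clip}_b\beta$. Then $P(u)\le P(\beta)\le\|Y\|^2+\epsilon$ is bounded. By Section 3, $P$ is asymptotically Schur-convex. Consequently every $v\in C(u)$ has a point $w$ within $o(1)$ such that
$$
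Q(w)\le\|Y-Xv\|^2+P(\beta)+o_{\mathbb P}(1), \tag{11}
$$
uniformly in $\beta$ and $v$.

Write $y=\|Y-X\beta\|$, and take $v$ attaining $r(u)$. Near-optimality of $\beta$ and Lemma B.3 give
$$
y^2\le(y-c)_+^2+\epsilon+o_{\mathbb P}(1).
$$
If $y\ge c$, then $y^2-(y-c)^2\ge c^2>\epsilon$, which is impossible with high probability. Thus $y<c$ and $y^2\le2\epsilon$, proving (i). It also follows that $r(u)=o_{\mathbb P}(1)$.

For (ii), take an $\epsilon/2$-minimizer $\beta$. If $\beta\notin\mathcal B$, we are done. Otherwise $r(u)=o_{\mathbb P}(1)$, whereas $r(0)=\|Y\|>\sqrt\epsilon/2$ with high probability. By continuity, $r(\lambda u)=\sqrt\epsilon/2$ for some $\lambda\in(0,1)$.

Let $v\in C(\lambda u)$ attain this value. Then $\operatorname{clip}_bv=v$. Since $v\in C(v)\subseteq C(\lambda u)$,
$$
r(v)=\|Y-Xv\|=\sqrt\epsilon/2<c.
$$
Lemma B.3 therefore forces $v\notin\mathcal B$. The corresponding point $w$ in (11) satisfies $\|w-\beta^*\|^2>R$ and $Q(w)\le\inf Q+3\epsilon/4+o_{\mathbb P}(1)$. ∎

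## C Proof of Theorem 4.2

**Lemma C.1.** *Let $\delta<D$. There are $\alpha,\alpha'>0$ such that, with high probability, some nonnegative $v\in(1-\alpha)C(a^*)$, depending only on $X$, has the following property. Whenever $\|w-v\|\le\alpha'$ and $\|y-Xa^*\|\le\alpha'$, there is $x$ with $|x|\le|w|$ and $Xx=y$.*

*Proof.* Take $\sigma=0$ and $\beta^*=a^*$ in $\psi$. Lemma B.2 with $D'\in(\delta,D)$ gives $\psi(e)\le-\gamma_0(\sqrt{D'/\delta}-1)$. Hence $\psi((1-2\alpha)e)\le0$ with high probability for a small fixed $\alpha$. By Lemma B.1, some $x_0\in(1-2\alpha)C(a^*)$ satisfies $\|X(x_0-a^*)\|=o_{\mathbb P}(1)$.

Put $v=|x_0|+\alpha\rho\mathbf 1$. The mean entry of $a^*$ exceeds $\rho$ for large $p$, so $\rho\mathbf 1\in C(a^*)$ and $v\in(1-\alpha)C(a^*)$.

Since $\delta<D\le1$, Kashin's (1977) theorem applies to the random subspace $\operatorname{range}(X^\top)$. It says that, with high probability, $p^{-1}\|\cdot\|_1$ is at least a constant multiple of $\|\cdot\|$ on this subspace. The smallest singular value of $X^\top$ is also bounded below. Thus $p^{-1}\|X^\top z\|_1\ge c_0\|z\|$ for all $z\in\mathbb R^n$, with a constant $c_0>0$. For small $\alpha'$ and every $z$,
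$$
\max_{|x|\le|w|}\langle z,Xx\rangle=\langle|w|,|X^\top z|\rangle\ge\langle z,Xx_0\rangle+(\alpha\rho c_0-\alpha'\|X\|)\|z\|\ge\langle z,y\rangle.
$$
The separating hyperplane theorem gives the claim. ∎

**Proof of Theorem 4.2.** Assume $\epsilon\le1$, choose a rational $\mu>0$ with $\mu^2R\le\epsilon/8$, and let $A$ be a large integer. Draw a uniform signed permutation $\pi$ independently of $(X,\xi)$. The design $X\pi^{-1}$ has the law of $X$ and is independent of $\pi$. With this design, consider the signals and responses
$$
j\pi a^*,\qquad Y_j=jXa^*+\sigma\xi,\qquad j=0,\dots,A,
$$
and let $Q_j$ be the corresponding objectives.

Let $q_j$ be the infimum of $Q_j$ over the small ball $\|\beta-j\pi a^*\|^2\le R$. Let $q_j'$ be its infimum over the rest of the large ball $\|\beta\|\le2A+\sqrt R$. We claim that, with high probability,
$$
q_j'\le q_j+\epsilon/2\quad\text{for some } j. \tag{12}
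$$

Suppose that (12) fails. Then each $q_j$ is the infimum over the whole large ball. Choose $\beta_j$ in the $j$th small ball with $Q_j(\beta_j)\le q_j+\epsilon/8$. The residual of $\beta_j$ for the response $Y_{j+1}$ has norm at most $\sigma\|\xi\|+\|X\|(2+\sqrt R)$. Therefore
$$
P(\beta_{j+1})\le Q_{j+1}(\beta_j)+\epsilon/8\le P(\beta_j)+C_1,
$$
and likewise $P(\beta_0)\le C_1$, with $C_1$ independent of $A$. It follows that $P(\beta_A)\le C_1(A+1)$.

Take $v$ from Lemma C.1, which is independent of $\pi$. Theorem 3.1 and Lemma A.1(iii) give
$$
F(A\pi v)\le F(A\pi a^*)+o_{\mathbb P}(1)\le P(\beta_A)+\epsilon/8+o_{\mathbb P}(1).
$$
Hence some $w$ with $|w|\le v$ satisfies
$$
P(A\pi w)+\mu^2A^2\|w-v\|^2\le P(\beta_A)+\epsilon/4.
$$
The right side is $O(A)$. For large $A$, both $\|w-v\|$ and $\|Y_A/A-Xa^*\|$ are therefore at most $\alpha'$. Lemma C.1 supplies $x$ with $|x|\le|w|$ and $Xx=Y_A/A$.

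The vector $\beta=A\pi x$ fits $Y_A$ exactly and lies in the large ball. By monotonicity, $Q_A(\beta)\le P(\beta_A)+\epsilon/4\le q_A+3\epsilon/8$. Since $\|x\|_1\le(1-\alpha)\|a^*\|_1$, we also have
$$
\|\beta-A\pi a^*\|\ge\frac Ap\big(\|a^*\|_1-\|x\|_1\big)\ge A\alpha\rho>\sqrt R
$$
for large $A$. This contradicts the failure of (12) and proves the claim.

By averaging over $j$ and $\pi$, for each large $p$ there is a deterministic $\beta^*=j\pi a^*$ whose two infima satisfy $q'\le q+\epsilon/2$ with probability at least $1/(A+2)$. These vectors form a sparse signal.

Each of $\sqrt q$ and $\sqrt{q'}$ is either identically infinite or an $O(p^{-1/2})$-Lipschitz function of the underlying standard Gaussian variables. In the latter case it is within $o_{\mathbb P}(1)$ of its median. Since $\min(q,q')\le Q(0)$ is bounded with high probability, the probability bound above forces the median of $q'$ to be bounded, and $q'\le q+3\epsilon/4$ with high probability.

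On that event, the infimum of $Q$ outside the small ball is at most $\inf Q+3\epsilon/4$. Some $\epsilon$-minimizer therefore satisfies $\|\beta-\beta^*\|^2>R$. ∎
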